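# An Elementary Proof of the Product Rule of Weak Differentiation

Claude

*Autonomous unpublished manuscript*

In this paper, we give a short proof of a theorem of Heidergott and Leahu: if two families of probability measures on separable metric spaces are weakly differentiable with respect to Banach bases, then their product is weakly differentiable and obeys the product rule. The test functions on the product are the Borel functions that have their sections in the two bases and are bounded by a multiple of the product weight. The proof consists of a random-sign argument on each factor, followed by Fubini's theorem and dominated convergence. It uses no category argument, no duality, and no completeness of a function space on the product. It also avoids a step of the original proof that fails for some Banach bases. Signed measures, finitely many factors, and higher-order derivatives are covered as well.

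*Key words*: weak derivatives; product measures; random signs

*MSC2020 subject classification*: Primary: 60A10; secondary: 28A15, 28A35

## 1. Introduction.

Sensitivity analysis of a stochastic model with two independent inputs leads to the problem of differentiating

$$J_g(\theta)=\int_{\mathbb T}\int_{\mathbb S} g(s,t)\,\mu_\theta(ds)\,\nu_\theta(dt)$$

with respect to a real parameter $\theta$. One usually knows how to differentiate expectations under $\mu_\theta$ and under $\nu_\theta$ separately. The product rule expresses $dJ_g(\theta)/d\theta$ in terms of these two derivatives.

Weak derivatives originate with Pflug [9, 10], who worked with bounded continuous test functions. Heidergott and Vázquez-Abad [4] allowed more general classes. The product rule for arbitrary Banach bases is the main theorem of Heidergott and Leahu [3, Theorem 6.1]; see also Leahu [8] on this subject. Theirs is the simplest argument known to us in this generality. It invokes the following ingredients:

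- The Banach-Steinhaus theorem ([3, Lemma 4.1]).
- The identification of the operator norm of a measure with its weighted total variation (stated without proof in [3, §4.2]).
- The theorem that a product of Banach bases is a Banach base ([3, Theorem 4.1]).
- A norm inequality for products of signed measures, derived from the minimality of the Hahn-Jordan decomposition ([3, Lemma 4.2]).
- The assertion that $t\mapsto\int g(s,t)\,\mu_\theta(ds)$ is an admissible test function for $\nu_\theta$.

We replace the first two ingredients by one short lemma, proved directly, and we do not need the other three. The last one is true in the continuous and in the measurable setting, but it is false for general Banach bases (Example A.1). Our proof therefore also closes a gap.

Two choices account for the saving. First, we bound the difference quotients of each factor on *all* Borel functions dominated by the weight, so that the bound can be applied to its own output. Second, we integrate against the difference quotient *first*, which reverses the order used in [3]. Differentiability is then needed only for sections of $g$, where it holds by hypothesis.

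The individual devices are not new. The bound in our lemma is the Lipschitz property of weakly differentiable measures; see Heidergott et al. [5] and [3, Theorem 5.1]. The insight that completeness of the test space supplies the bound needed for the product rule is that of [3]. Lipschitz conditions also occur in the product rules for Markov kernels of [4] and of Heidergott et al. [6]. Our proof of the lemma is a randomized form of the gliding hump argument of Hahn and Banach. It compares two choices of a sign, as does Sokal [11], and it chooses the signs at random, which is a classical method (see Kahane [7]).

Notation and the textbook facts that we use are collected in §2. Section 3 defines weak derivatives and proves the lemma. The product rule is proved in §4.1 and extended to several factors and higher orders in §4.2. Appendix A contains two examples, on which the proofs do not depend.

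## 2. General notation.

Let $\mathbb S$ and $\mathbb T$ be separable metric spaces, so that the Borel field of $\mathbb S\times\mathbb T$ is the product of their Borel fields. Let $\Theta\subset\mathbb R$ be an open interval. A *weight* is a nonnegative continuous function; it may be unbounded and may have zeros. For weights $v$ on $\mathbb S$ and $u$ on $\mathbb T$, we use the following notation:

- $\mathscr F(\mathbb S)$ is the space of real Borel functions, and $\mathscr C_B(\mathbb S)$ is the subspace of bounded continuous functions.
- $\|f\|_v=\inf\{c>0: |f|\le cv\}$, and $[\mathscr D]_v=\{f\in\mathscr D:\|f\|_v<\infty\}$ for $\mathscr D\subset\mathscr F(\mathbb S)$.
- $\mathscr M_v$ is the space of finite signed Borel measures $\alpha$ with $\int v\,d|\alpha|<\infty$. We write $\alpha(f)=\int f\,d\alpha$.
- $(v\otimes u)(s,t)=v(s)u(t)$.

Apart from dominated convergence, we use two standard facts.

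*Density.* If $\lambda$ is a finite positive Borel measure on a metric space, then $\mathscr C_B$ is dense in $L^1(\lambda)$. Indeed, every Borel set can be approximated in measure by closed sets $F$ (Billingsley [1, Theorem 1.1]), and $\max\{0,1-n\operatorname{dist}(\cdot,F)\}$ decreases to $\mathbb I_F$.

*Fubini's theorem.* Let $\alpha\in\mathscr M_v$ and $\beta\in\mathscr M_u$. Then $\alpha\times\beta\in\mathscr M_{v\otimes u}$. For Borel $g$ with $|g|\le v\otimes u$, the functions $t\mapsto\alpha(g(\cdot,t))$ and $s\mapsto\beta(g(s,\cdot))$ are Borel, and both iterated integrals equal $(\alpha\times\beta)(g)$. See Cohn [2, Chapter 5] for positive measures; the signed case follows by bilinearity.

## 3. Weak differentiability.

We recall the setting of [3] in §3.1. The one estimate that we need is proved in §3.2.

### 3.1. Banach bases and weak derivatives.

**Definition 3.1.** A pair $(\mathscr D,v)$ is a *Banach base* on $\mathbb S$ if $v$ is a weight, $\mathscr D$ is a linear space with $\mathscr C_B(\mathbb S)\subset\mathscr D\subset\mathscr F(\mathbb S)$, and $[\mathscr D]_v$ is complete under $\|\cdot\|_v$.

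The test functions on a product space are described through their sections:

$$\mathscr D(\mathbb S)\otimes\mathscr D(\mathbb T)=\{g\in\mathscr F(\mathbb S\times\mathbb T):\ g(\cdot,t)\in\mathscr D(\mathbb S),\ g(s,\cdot)\in\mathscr D(\mathbb T)\ \text{ for all } s,t\}.$$

Joint measurability is not displayed in [3, Equation (11)]. However, the product class is treated there as a subset of $\mathscr F(\mathbb S\times\mathbb T)$ (see [3, Definition 4.1 and Theorem 4.1]), and this is what makes the integrals meaningful.

For a mapping $\mu_*:\Theta\to\mathscr M_v$ and a fixed $\theta\in\Theta$, put

$$\Delta_\xi\mu=\frac{\mu_{\theta+\xi}-\mu_\theta}{\xi},\qquad \xi\ne0,\quad \theta+\xi\in\Theta.$$

**Definition 3.2.** Let $\mathscr D\subset\mathscr F(\mathbb S)$. The mapping $\mu_*$ is *$[\mathscr D]_v$-differentiable* at $\theta$, with derivative $\mu'_\theta\in\mathscr M_v$, if

$$\forall f\in[\mathscr D]_v:\quad \lim_{\xi\to0}\Delta_\xi\mu(f)=\mu'_\theta(f).$$

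It is *$n$-times $[\mathscr D]_v$-differentiable* at $\theta$ if successive derivatives $\mu_*^{(0)}=\mu_*,\dots,\mu_*^{(n-1)}$ exist near $\theta$ and the last of them has a derivative $\mu_\theta^{(n)}$ at $\theta$.

If $v$ has zeros, derivatives need not be unique. The results below hold for every choice.

### 3.2. A bound on difference quotients.

The difference quotients are assumed to converge only on $[\mathscr D]_v$. The next lemma shows that they are nevertheless uniformly bounded on all Borel functions dominated by $v$.

**Lemma 3.1.** *Let $(\mathscr D,v)$ be a Banach base on $\mathbb S$, and let $\mu_*:\Theta\to\mathscr M_v$ be $[\mathscr D]_v$-differentiable at $\theta$. Then there are $M,\delta>0$ such that*

$$|\Delta_\xi\mu(f)|\le M\|f\|_v\qquad\text{for all } f\in[\mathscr F(\mathbb S)]_v \text{ and } 0<|\xi|<\delta. \tag{1}$$

**Proof.** Suppose not. Then there are $\xi_m\to0$ and Borel functions $f_m$ such that, with $\alpha_m=\Delta_{\xi_m}\mu$,

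$$|f_m|\le v,\qquad |\alpha_m(f_m)|>4^m,\qquad m\ge1.$$

We may take $f_m\in\mathscr C_B\subset\mathscr D$. To see this, approximate $f_m$ in $L^1(|\alpha_m|)$ by $\varphi\in\mathscr C_B$ and use $\max\{-v,\min\{\varphi,v\}\}$ in its place. This function is continuous, is bounded in modulus by both $|\varphi|$ and $v$, and is pointwise at least as close to $f_m$ as $\varphi$ is.

Let $\varepsilon_1,\varepsilon_2,\dots$ be independent fair signs. By completeness, $f_\varepsilon=\sum_j\varepsilon_j2^{-j}f_j$ belongs to $[\mathscr D]_v$ for every outcome, so $\alpha_m(f_\varepsilon)$ has a finite limit. Hence the random variables

$$X_m=2^{-m}\alpha_m(f_\varepsilon)=2^{-m}\sum_{j\ge1}\varepsilon_j2^{-j}\alpha_m(f_j)$$

tend to $0$ for every outcome, and therefore in probability. But reversing $\varepsilon_m$ preserves the law of the signs and changes $X_m$ by more than $2$. At least one of the two values thus has modulus greater than $1$, so that $\mathbb P(|X_m|>1)\ge1/2$ for all $m$. This is a contradiction. □

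## 4. Differentiability of products.

We treat two factors in §4.1 and obtain the general formula by induction in §4.2.

### 4.1. Products of two measures.

For probability measures, the following result is [3, Theorem 6.1]. Positivity plays no role in the proof, so we allow signed measures.

**Theorem 4.1.** *Let $(\mathscr D(\mathbb S),v)$ and $(\mathscr D(\mathbb T),u)$ be Banach bases. Suppose that, at the point $\theta$, the mapping $\mu_*:\Theta\to\mathscr M_v$ is $[\mathscr D(\mathbb S)]_v$-differentiable and $\nu_*:\Theta\to\mathscr M_u$ is $[\mathscr D(\mathbb T)]_u$-differentiable. Then $\mu_*\times\nu_*$ is $[\mathscr D(\mathbb S)\otimes\mathscr D(\mathbb T)]_{v\otimes u}$-differentiable at $\theta$, and*

$$(\mu_\theta\times\nu_\theta)'=\mu'_\theta\times\nu_\theta+\mu_\theta\times\nu'_\theta.$$

**Proof.** By Lemma 3.1, choose $M,\delta$ such that (1) holds for both factors, and let $0<|\xi|<\delta$. For Borel $g$ with $|g|\le v\otimes u$, define the Borel functions

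$$a_\xi(t)=\Delta_\xi\mu\big(g(\cdot,t)\big),\qquad b_\xi(s)=\Delta_\xi\nu\big(g(s,\cdot)\big).$$

Since $\|g(\cdot,t)\|_v\le u(t)$ and $\|g(s,\cdot)\|_u\le v(s)$, the bound (1) gives

$$|a_\xi|\le Mu,\qquad |b_\xi|\le Mv. \tag{2}$$

Expanding $(\mu_\theta+\xi\Delta_\xi\mu)\times(\nu_\theta+\xi\Delta_\xi\nu)$ and using Fubini's theorem, we obtain

$$\Delta_\xi(\mu\times\nu)(g)=\nu_\theta(a_\xi)+\mu_\theta(b_\xi)+\xi\,\Delta_\xi\nu(a_\xi). \tag{3}$$

By (1) for $\nu_*$, applied to $a_\xi$, the last term has modulus at most $M^2|\xi|$.

Now suppose also that $g\in\mathscr D(\mathbb S)\otimes\mathscr D(\mathbb T)$. Its sections are test functions for the factors, so $a_\xi(t)\to\mu'_\theta(g(\cdot,t))$ and $b_\xi(s)\to\nu'_\theta(g(s,\cdot))$ for all $s,t$ as $\xi\to0$. By (2) and dominated convergence, applied along any sequence $\xi\to0$, the right-hand side of (3) tends to

$$(\mu'_\theta\times\nu_\theta)(g)+(\mu_\theta\times\nu'_\theta)(g).$$

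Every element of $[\mathscr D(\mathbb S)\otimes\mathscr D(\mathbb T)]_{v\otimes u}$ is a scalar multiple of such a $g$, and the theorem follows. □

**Remark 4.1.** The Banach base assumption was used only to obtain (1). The conclusion therefore holds for arbitrary classes $\mathscr D(\mathbb S)$ and $\mathscr D(\mathbb T)$ of Borel functions, provided that both factors are differentiable and satisfy (1). Moreover, *the product again satisfies* (1). Indeed, (1)–(3) show that

$$|\Delta_\xi(\mu\times\nu)(g)|\le M\,|\nu_\theta|(u)+M\,|\mu_\theta|(v)+M^2\delta$$

for every Borel $g$ with $|g|\le v\otimes u$.

### 4.2. Several factors and higher orders.

Because (1) passes to products, the argument can be iterated without showing that any further space is complete. Write $\mathscr D_1\otimes\cdots\otimes\mathscr D_k$ for the class of Borel functions on $\mathbb S_1\times\cdots\times\mathbb S_k$ whose sections in the $i$th variable belong to $\mathscr D_i$ for each $i$. The next result contains [3, Theorems 6.2 and 6.3].

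**Corollary 4.1.** *For $1\le i\le k$, let $(\mathscr D_i,v_i)$ be a Banach base on a separable metric space $\mathbb S_i$, and let $\mu_{i,*}:\Theta\to\mathscr M_{v_i}$ be $n$-times $[\mathscr D_i]_{v_i}$-differentiable at $\theta$. Then $\Pi_*=\mu_{1,*}\times\cdots\times\mu_{k,*}$ is $n$-times $[\mathscr D_1\otimes\cdots\otimes\mathscr D_k]_{v_1\otimes\cdots\otimes v_k}$-differentiable at $\theta$, and*

$$\Pi_\theta^{(n)}=\sum_{j_1+\cdots+j_k=n}\binom{n}{j_1,\dots,j_k}\,\mu_{1,\theta}^{(j_1)}\times\cdots\times\mu_{k,\theta}^{(j_k)}. \tag{4}$$

**Proof.** For $n=1$, we prove (4) together with the bound (1) for $\Pi_*$ by induction on $k$. The case $k=1$ is Lemma 3.1. For the induction step, note that

$$\mathscr D_1\otimes\cdots\otimes\mathscr D_k=(\mathscr D_1\otimes\cdots\otimes\mathscr D_{k-1})\otimes\mathscr D_k,$$

and apply Remark 4.1 to $\mu_{1,*}\times\cdots\times\mu_{k-1,*}$ and $\mu_{k,*}$.

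For $n\ge2$, we use induction on $n$. The factors are $(n-1)$-times differentiable at every point near $\theta$, so the formula of order $n-1$ holds near $\theta$. Each of its summands is a product of $k$ families of signed measures that are differentiable at $\theta$. Differentiate each summand by the case $n=1$. The coefficient of the term with indices $(j_1,\dots,j_k)$ is then

$$\sum_{i:\,j_i\ge1}\binom{n-1}{j_1,\dots,j_i-1,\dots,j_k}=\binom{n}{j_1,\dots,j_k},$$

which gives (4). □

## Appendix A. Two examples.

The first example explains the order of integration in (3). The proof of [3, Theorem 6.1] shows that $H(t)=\mu_\theta(g(\cdot,t))$ has finite $u$-norm and infers that $H\in[\mathscr D(\mathbb T)]_u$. This inference can fail.

**Example A.1.** Let $\mathbb S=\mathbb T=[0,1]$ and $v=u\equiv1$. Let $\mathscr D$ be the linear space of bounded Borel functions $f$ that agree with a continuous function $c_f$ outside a meager set. Complements of meager sets are dense, so $c_f$ is unique, depends linearly on $f$, and satisfies $\|c_f\|_\infty\le\|f\|_\infty$. If $(f_n)$ is uniformly Cauchy in $\mathscr D$, then so is $(c_{f_n})$, and the two limits agree outside a countable union of meager sets. Thus $(\mathscr D,1)$ is a Banach base.

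Choose a meager Borel set $A\subset\mathbb R$ whose complement is Lebesgue null, and put

$$g(s,t)=\mathbb I_A(s-t)\,\mathbb I_{[0,1/2]}(t).$$

This function is bounded and Borel, and each of its sections vanishes outside a meager set. Hence $g\in\mathscr D\otimes\mathscr D$. If $\mu_\theta$ is Lebesgue measure on $[0,1]$, then $H=\mathbb I_{[0,1/2]}$. No continuous function agrees with $H$ on a dense set, so $H\notin\mathscr D$.

The second example shows that completeness, which entered only through the series in Lemma 3.1, cannot be deleted from the hypotheses of Theorem 4.1.

**Example A.2.** Let $\mathbb S=\mathbb T=\{0,1,2,\dots\}$, $\mathscr D=\mathscr C_B$, and $v(s)=u(s)=1+s^2$. Every requirement of Definition 3.1 holds except completeness. With $\delta_x$ the Dirac measure at $x$, put $\mu_0=\delta_0$ and

$$\mu_\theta=(1-\theta^2)\delta_0+\theta^2\delta_{N(\theta)},\qquad N(\theta)=\lceil1/|\theta|\rceil,\qquad 0<|\theta|<1.$$

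For bounded $f$, we have $|\mu_\theta(f)-\mu_0(f)|\le2\theta^2\|f\|_\infty$. Hence $\mu_*$ is $[\mathscr D]_v$-differentiable at $0$, with derivative zero. The function $g(s,t)=s^4\,\mathbb I_{\{s=t\}}$ has bounded sections and satisfies $|g|\le v\otimes u$. However, $(\mu_0\times\mu_0)(g)=0$, whereas

$$(\mu_\theta\times\mu_\theta)(g)=\theta^4N(\theta)^4\ge1,\qquad \theta\ne0.$$

The expectation of $g$ is thus not even continuous at $0$.

## References

[1] Billingsley, P. 1999. *Convergence of Probability Measures*, 2nd ed. Wiley, New York.

[2] Cohn, D. 1980. *Measure Theory*. Birkhäuser, Boston.

[3] Heidergott, B., H. Leahu. 2010. Weak differentiability of product measures. *Math. Oper. Res.* **35**(1) 27–51.

[4] Heidergott, B., F. Vázquez-Abad. 2008. Measure-valued differentiation for Markov chains. *J. Optim. Theory Appl.* **136**(2) 187–209.

[5] Heidergott, B., A. Hordijk, H. Leahu. 2009. Strong bounds on perturbations. *Math. Methods Oper. Res.* **70**(1) 99–127.

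[6] Heidergott, B., A. Hordijk, H. Weisshaupt. 2006. Measure-valued differentiation for stationary Markov chains. *Math. Oper. Res.* **31**(1) 154–172.

[7] Kahane, J.-P. 1985. *Some Random Series of Functions*, 2nd ed. Cambridge University Press, Cambridge, UK.

[8] Leahu, H. 2008. Measure-valued differentiation for finite products of measures: Theory and applications. Doctoral thesis, Tinbergen Institute Research Series, No. 428.

[9] Pflug, G. 1988. Derivatives of probability measures—Concepts and applications to the optimization of stochastic systems. *Lecture Notes in Control and Information Sciences*, Vol. 103. Springer, Berlin, 252–274.

[10] Pflug, G. 1996. *Optimization of Stochastic Models*. Kluwer Academic, Boston.

[11] Sokal, A. D. 2011. A really simple elementary proof of the uniform boundedness theorem. *Amer. Math. Monthly* **118**(5) 450–452. arXiv:1005.1585.
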